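# Limits of scenario relaxation and of approximation for minimax-regret project scheduling

Claude

*Autonomous unpublished manuscript*

This paper establishes lower bounds for project scheduling with uncertain activity durations, in the model of Artigues, Leus and Talla Nobibon, where an earliest-start policy is chosen so as to minimize the maximum regret. We first construct projects with $n$ activities in which any $2^{\Omega(n)}$ scenarios have a common optimal policy, although the maximum relative regret of every policy exceeds any prescribed constant. On these projects the lower bound of scenario relaxation stays at zero for exponentially many iterations, however the scenarios are selected. We then show that deciding whether a policy with zero regret exists is $\Sigma_2^p$-complete, even with a single machine and an optimal makespan that always equals the critical-path length. Finally, when the number of resources is part of the input, the minimax relative regret is $\Sigma_2^p$-hard to approximate within $n^c$ for some constant $c>0$. Unless the polynomial hierarchy collapses, the last two results also limit polynomial-time heuristics that may solve integer programs at no cost.

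**Keywords:** project scheduling, RCPSP, minimax regret, scenario relaxation, polynomial hierarchy.

## 1 Introduction

The resource conflicts in a project often have to be settled before the activity durations are known. An *earliest-start policy* (ES-policy) settles them by adding precedence constraints. Its *regret* in a duration scenario is the time it loses against a schedule made with full knowledge of that scenario. Artigues, Leus and Talla Nobibon [2] study the problems of finding an ES-policy that minimizes the maximum absolute regret (AR-RCPSP) or the maximum relative regret (RR-RCPSP).

Their exact method for the AR-RCPSP is *scenario relaxation*, following [3]. A master problem on a subset of the scenarios gives a lower bound, and scenarios are added until this bound is attained. With $n$ activities, at most $2^n$ iterations are needed. They also give a heuristic that repeatedly calls exact solvers for deterministic scheduling problems and integer programs. In closing, they suggest measuring regret against the critical-path length, in the hope that the resulting decision problem belongs to NP. They leave its complexity open.

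The hardness results in [2] are inherited from the deterministic resource-constrained project scheduling problem (RCPSP). They therefore leave room for three kinds of improvement: a better choice of scenarios, an easier benchmark, and a performance guarantee for heuristics that use exact solvers. We prove a limit for each.

1. There are projects without precedence constraints in which every policy has a large maximum relative regret, while exponentially many scenarios are needed to obtain any positive lower bound (Theorem 1). No complexity assumption is involved.
2. Deciding whether zero regret is attainable is $\Sigma_2^p$-complete, both for the AR-RCPSP and for the critical-path variant. This holds with one machine and durations between 1 and 2 (Theorem 2), and it settles the complexity of the variant proposed in [2].
3. With an unrestricted number of unit resources, the RR-RCPSP is $\Sigma_2^p$-hard to approximate within $n^c$ for some $c>0$ (Theorem 3).

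Section 2 reviews earlier work and Section 3 fixes the notation. Sections 4, 5 and 6 contain the three results and can be read independently. Section 7 concludes.

## 2 Minimax regret with interval data

Most of the theory concerns combinatorial problems with a linear objective and interval costs. For these, an optimal solution for the midpoint scenario has at most twice the optimal maximum regret [17]. Two scenarios, namely the worst one for that solution and its mirror image, give a lower bound of at least half the optimum. Randomization also gains at most a factor of two [20].

Exact optimization in the linear setting can be $\Sigma_2^p$-complete. Deineko and Woeginger [7] proved this for the knapsack problem, and Grüne, Orlin and Wulf [12], building on [13], proved it for a large class of NP-hard nominal problems. Kasperski and Zieliński [18] give constant-factor inapproximability results for several polynomially solvable nominal problems. In all these cases, one call to an exact nominal solver yields a 2-approximation and, in particular, a zero-regret solution if there is one. The makespan of a policy is not linear in the durations, and our results show that none of these guarantees extends to it.

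Schedules that are optimal for all durations in given intervals were studied by Lai and Sotskov [19]. The closest hardness result that we know for project networks is due to Chanas and Zieliński [6]: deciding whether an activity is critical in some scenario is NP-complete.

Our proofs borrow several ideas. Section 4 is inspired by Fiala's theorem [10] that an open shop with sufficiently short operations can be completed within its largest machine load. Section 5 encodes satisfying assignments as paths that avoid forbidden pairs, as in [11]. Section 6 uses the consistency graph of Feige et al. [9], and permutations with short common subsequences of the kind studied in [4]. The use of codes and list decoding for inapproximability in the polynomial hierarchy goes back to Umans [23] and Mossel and Umans [21].

## 3 Definitions and problem statement

### 3.1 Projects and policies

A project has $n$ activities and a strict partial order $E$ of precedence constraints. We omit the dummy start and end activities. Activity $i$ has a set $P_i$ of possible durations, and a *scenario* is a vector $\mathbf p\in\mathcal P=\prod_iP_i$. We write $P_i=\langle a,b\rangle$ when a statement holds both for $P_i=\{a,b\}$ and for $P_i=[a,b]$.

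All our resources have availability one, so our lower bounds also apply to the general model of [2]. Two activities *conflict* if they need a common resource. Any conflict graph can be obtained by introducing one resource per edge.

We identify an ES-policy with the transitive closure of its extended network. A *policy* is thus a strict partial order $X\supseteq E$ in which conflicting activities are comparable. Its makespan $s(X,\mathbf p)$ is the largest total duration of a chain of $X$. The optimal RCPSP makespan equals
$$s^*(\mathbf p)=\min_Xs(X,\mathbf p).$$
The *critical-path length* $\ell(\mathbf p)$ is the largest total duration of a chain of $E$. Clearly $\ell(\mathbf p)\le s^*(\mathbf p)$.

### 3.2 Objectives

We consider three optimal values:
$$
\begin{aligned}
\rho^*&=\min_X\max_{\mathbf p\in\mathcal P}\{s(X,\mathbf p)-s^*(\mathbf p)\},\\
\sigma^*&=\min_X\max_{\mathbf p\in\mathcal P}\{s(X,\mathbf p)-\ell(\mathbf p)\},\\
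\gamma^*&=\min_X\max_{\mathbf p\in\mathcal P}\ s(X,\mathbf p)/s^*(\mathbf p).
\end{aligned}
$$
The first belongs to the AR-RCPSP and the second to the critical-path variant. The minimax relative regret is $\gamma^*-1$.

The master problem of scenario relaxation replaces $\mathcal P$ in the definition of $\rho^*$ by a subset $\hat{\mathcal P}$. Its value is zero exactly when some policy is optimal for all scenarios in $\hat{\mathcal P}$.

### 3.3 Complexity

Let $\varphi$ be a formula in conjunctive normal form (CNF) with variables $z_1,\dots,z_\nu$, and let $1\le k\le\nu$. An assignment $x\in\{0,1\}^k$ to the first $k$ variables is *blocking* if it has no extension that satisfies $\varphi$. Deciding whether a blocking assignment exists is $\Sigma_2^p$-complete [22].

An *oracle algorithm* is a deterministic polynomial-time algorithm with an NP oracle. It can solve polynomially many RCPSP instances and mixed-integer linear programs of polynomial size to optimality. If an oracle algorithm solves a $\Sigma_2^p$-hard problem, the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$.

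## 4 The lower bound of scenario relaxation

**Theorem 1.** *Let $b\ge r\ge3$ be integers, let $n=r^7b+1$, and suppose that*
$$M=n^{-2}\exp\left(\frac{n}{50\,r^{11}}\right)>1 .$$
*There is a project with $n$ activities and no precedence constraints such that*

*(a) every set of fewer than $M$ scenarios has a common optimal policy;*

*(b) every policy has relative regret at least $r-2$ in some scenario.*

For fixed $r$ we have $M=2^{\Omega(n)}$. The bound of $2^n$ iterations in [2] is therefore optimal up to a constant in the exponent, even if the aim is only a positive lower bound. The choice $b=r^{15}$ gives relative regret $\Omega(n^{1/22})$ with $M=2^{\Omega(\sqrt n)}$.

### 4.1 The project

Let $m,b\ge2$, and let $N\ge2m$ be a multiple of $m$. Take an open shop with $m$ machines and $N$ jobs. There is one operation $(i,j)$ for each machine $i$ and job $j$, and two operations conflict if they share a machine or a job. Each operation has duration set $\langle1,N\rangle$. Add one activity of fixed duration $T=(b+1)N$ that needs no resources.

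Let $\Lambda(\mathbf p)$ be the maximum of $T$ and the largest machine load. Then $\Lambda(\mathbf p)\le s^*(\mathbf p)$.

### 4.2 A random policy

Put $\Delta=N/m$, and choose a uniformly random bijection $\pi$ from the jobs to $\{0,\dots,N-1\}$. Give operation $(i,j)$ the *position* $(\pi(j)+i\Delta)\bmod N$. Conflicting operations have different positions. Direct each conflict towards the larger position, and let $X_\pi$ be the transitive closure.

**Lemma 1.** *For every scenario $\mathbf p$,*
$$\Pr\left[s(X_\pi,\mathbf p)>\Lambda(\mathbf p)\right]\le mN^2\exp\left(-\frac b{48m^2}\right).$$

**Proof:** Write $\Lambda=\Lambda(\mathbf p)$. For a machine $i$ and an interval $I$ of positions, let $S(i,I)$ be the total duration of the operations of machine $i$ with position in $I$. This is the sum of $|I|$ numbers in $[0,N]$ sampled without replacement. Its mean is at most $\Lambda|I|/N\le\Lambda$.

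The Chernoff bound remains valid for sampling without replacement [15, Theorem 4]. For $0<\varepsilon\le1$, the sum therefore exceeds its mean by more than $\varepsilon\Lambda$ with probability at most $\exp(-\varepsilon^2\Lambda/(3N))$. Take $\varepsilon=1/(4m)$ and use $\Lambda\ge bN$. Except with the probability stated in the lemma,
$$S(i,I)\le\Lambda\left(\frac{|I|}N+\frac1{4m}\right)\qquad\text{for all } i \text{ and } I.\tag{1}$$

Assume (1). Every chain of operations is contained in a directed path of conflicts. Cut such a path wherever it changes machine, and let $t$ be the number of pieces. If $t=1$, its duration is at most a machine load.

Let $t\ge2$. The positions of two operations of one job differ by a nonzero multiple of $\Delta$. Each change of machine thus skips at least $\Delta-1\ge\Delta/2$ positions. The pieces span disjoint intervals of total size at most $N-(t-1)\Delta/2$. By (1), the duration of the path is at most
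$$\Lambda\left(1-\frac{t-1}{2m}+\frac t{4m}\right)\le\Lambda .$$
The additional activity has duration $T\le\Lambda$. $\square$

### 4.3 A bad scenario for each policy

**Lemma 2.** *If $m=r^2$ and $N=rm^2b$, then every policy has a chain consisting of $b$ operations on each of $r$ different machines.*

**Proof:** The policy orders the operations of each job linearly. The *rank* of an operation is its place in this order. A *class* consists of all operations with a given machine and a given rank. There are at most $m^2$ classes, and each is a chain.

Let $J_0$ be the set of all jobs. To obtain $J_{t+1}$ from $J_t$, restrict each class to the jobs in $J_t$ and delete the jobs of its last $b-1$ operations, or of all its operations if there are fewer. Then $|J_r|\ge N-rm^2(b-1)>0$. Moreover, each operation of a job in $J_{t+1}$ is followed in its class by at least $b-1$ operations of jobs in $J_t$.

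We build the chain in $r$ stages. Stage $t$ starts at an operation that lies on a machine not used before, belongs to a job in $J_{r-t+1}$, and has rank at most $1+t(t-1)/2$. For $t=1$, take the first operation of any job in $J_r$.

In stage $t$, append $b-1$ later operations of the same class whose jobs lie in $J_{r-t}$. If $t<r$, consider the last of these. Since $1+t(t+1)/2\le m$, at least $t$ operations follow it in its job. The next $t$ of them lie on distinct machines other than the current one, and only $t-1$ other machines have been used. One of these operations can therefore start stage $t+1$. $\square$

**Proof of Theorem 1:** Take $m=r^2$ and $N=r^5b$, so that the project has $mN+1=n$ activities. We have $mN^2\le n^2$ and
$$\frac b{48m^2}=\frac{n-1}{48r^{11}}\ge\frac n{50r^{11}}.$$
The probability in Lemma 1 is thus at most $1/M$, and a union bound gives (a). Since $M>1$, it also follows that $s^*(\mathbf p)=\Lambda(\mathbf p)$ for every scenario.

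Given a policy, assign duration $N$ to the chain of Lemma 2 and duration 1 to all other operations. Each machine load is at most $bN+N=T$, so the optimal makespan is $T$. The makespan of the policy is at least $rbN\ge(r-1)T$. This proves (b). $\square$

**Remark.** For a fixed number $m$ of machines, the loss can be made asymptotically as large as possible. Take $N=m^2\,m!\,b$, and define a class by a machine together with the job's entire machine order. There are at most $m\cdot m!$ classes, so some job survives $m$ deletion rounds. The chain can now follow that job's machine order through all $m$ machines.

For large $b$ this gives $\gamma^*\ge mb/(b+1)$, while by Lemma 1 any $2^{\Omega(n)}$ scenarios still have a common optimal policy. The value $m$ cannot be exceeded, because even processing the operations one at a time has ratio at most $m$.

## 5 Recognition of zero regret

**Theorem 2.** *Deciding whether $\rho^*=0$ and deciding whether $\sigma^*=0$ are both $\Sigma_2^p$-complete. Hardness holds for projects with a single resource of availability one, in which each duration set is $\{1\}$ or $\langle1,2\rangle$ and $s^*(\mathbf p)=\ell(\mathbf p)$ for every scenario.*

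### 5.1 The project

Let $\varphi$ and $k$ be as in Section 3.3, with $\mu$ nonempty clauses. By adding tautologies, we may assume that clause $i$ is $z_i\vee\bar z_i$ for $i\le k$. Create $H=\mu+k+\nu$ layers, numbered from 1 to $H$ in the order
$$A_1,\dots,A_\mu,\qquad B_1,\dots,B_k,\qquad C_\nu,\dots,C_1 .$$
Note the reversed order of the last group. Layer $A_j$ has one activity for each literal of clause $j$. Layers $B_i$ and $C_i$ each have one activity for $z_i$ and one for $\bar z_i$. These *literal activities* have duration set $\langle1,2\rangle$.

A *link* from a literal activity $u$ in layer $h$ to a literal activity $v$ in layer $h'>h$ is a new activity that follows $u$, precedes $v$, and has fixed duration $4(h'-h)-2$. We insert links:

- **(L1)** from each activity of a layer to each activity of the next layer, unless the next layer is a $B$-layer;
- **(L2)** from each literal $\lambda$ in an $A$-layer to the literal $\bar\lambda$ in the $C$-layers;
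- **(L3)** from $\lambda\in A_i$ to $\bar\lambda\in B_i$ and from $\bar\lambda\in B_i$ to $\lambda\in C_i$, for $i\le k$ and $\lambda\in\{z_i,\bar z_i\}$.

For each $\lambda\in B_i$, add a *machine activity* $a_\lambda$ of duration 1. It follows all literal activities of the preceding layer and precedes $\lambda\in B_i$. Only the machine activities use the resource.

Finally, put $T=4H-2$ and add an isolated activity of duration $T-1$. The order $E$ is the transitive closure of the arcs just described. Replacing each link and the isolated activity by a series of unit activities gives the duration sets in the theorem and changes no makespan.

Machine activities with different indices $i$ are already ordered by $E$. For $x\in\{0,1\}^k$, let $X_x$ be the policy obtained by adding, for each $i\le k$, the arc $a_{\bar\lambda}\to a_\lambda$, where $\lambda$ is the literal of $z_i$ that is true under $x$. Every policy contains some $X_x$.

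### 5.2 Longest paths

Consider the network consisting of the arcs described above and those added for $x$. Apart from the isolated activity, every maximal path runs from $A_1$ to $C_1$. Between two consecutive literal activities it contains either a link, or both machine activities of a pair, or a single machine activity.

Call such a path *tight* if the third case never occurs. A tight path has length
$$T-\sum_v(2-p_v),\tag{2}$$
where the sum is over its literal activities. Every other path has length at most $T-1\le\ell(\mathbf p)$.

A tight path is *inconsistent* if at least one of the following holds, and *consistent* otherwise:

- **(I1)** it visits complementary literals in an $A$-layer and a $C$-layer;
- **(I2)** for some $i\le k$ it visits $A_i$, $B_i$ and $C_i$, and the three literals are not all equal.

**Lemma 3.** *An inconsistent tight path has length at most $\ell(\mathbf p)$ in every scenario. If $X_x$ has a consistent tight path, then $x$ is not blocking.*

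**Proof:** Under (I1), replace the part between the two literals by their link of type (L2). Under (I2) without (I1), the three literals are $\lambda,\bar\lambda,\lambda$, and we join them by the two links of type (L3). In both cases the new path is tight, uses only arcs of $E$, and visits a subset of the original literal activities. By (2) it is at least as long as the original.

Now take a consistent tight path. It has no link of type (L2). Suppose that it has a link of type (L3), and consider the first one.

- Suppose the link goes from $A_i$ to $B_i$. The path later enters the $C$-layers at some $C_j$ with $j\ge i$. It then visits $C_j,\dots,C_1$, including $C_i$, so (I2) holds.
- Suppose the link goes from $B_i$ to $C_i$. The path has skipped no layer before this link. It has therefore visited $A_i$, and again (I2) holds.

Hence the path visits every layer. Being tight, it enters each $B_i$ through both machine activities, and so at the literal that is true under $x$. Its literals in the $C$-layers define an assignment. This assignment extends $x$ because (I2) fails, and it satisfies every clause because (I1) fails. $\square$

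**Lemma 4.** *For every scenario, $s^*(\mathbf p)=\ell(\mathbf p)$.*

**Proof:** Let $\lambda$ be a literal whose activity has the smallest duration in $B_1$, and choose any $x$ that makes $\lambda$ true. By the proof of Lemma 3, a consistent tight path of $X_x$ visits $\lambda$ in $A_1$, $B_1$ and $C_1$.

The path through $\lambda\in A_1$, $\bar\lambda\in B_1$ and $\lambda\in C_1$ along two links of type (L3) is tight and uses only arcs of $E$. By (2) it is at least as long as any consistent tight path. All other paths have already been bounded by $\ell(\mathbf p)$. Hence $s(X_x,\mathbf p)=\ell(\mathbf p)$. $\square$

### 5.3 Complexity of the two objectives

**Proof of Theorem 2:** The maximum absolute regret of a policy is attained in an *extreme* scenario, in which each duration is minimal or maximal [2, Theorem 1]. Applying this result to the project without its resources gives the same statement for the critical-path variant. Both questions therefore ask whether there is a policy $X$ such that a polynomially checkable inequality holds for all extreme scenarios and all competing policies. They belong to $\Sigma_2^p$.

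For our project, $\rho^*=\sigma^*$ by Lemma 4. If $x$ is blocking, Lemma 3 gives $s(X_x,\mathbf p)=\ell(\mathbf p)$ for all $\mathbf p$, so $\rho^*=0$.

Suppose that no assignment is blocking. Take any policy $X$, an $x$ with $X_x\subseteq X$, and a satisfying extension of $x$. Give duration 2 to the true literal activities and duration 1 to the false ones. Then $X_x$ has a tight path through true literals only, so $s(X,\mathbf p)\ge T$.

A path of length $T$ using only arcs of $E$ would be tight, and so would consist of links and true literal activities. To leave the $A$-layers it would need a link of type (L2) or (L3). These join complementary literals, so no such path exists. As all durations are integers, $\ell(\mathbf p)=T-1$. Hence $\rho^*\ge1$. $\square$

**Corollary 1.** *Unless the polynomial hierarchy collapses, the decision version of the critical-path variant is not in NP. Under the same assumption, no oracle algorithm finds policies with a finite multiplicative guarantee for $\rho^*$ or $\sigma^*$, even on the projects of Theorem 2 and even if the factor may depend on the input size.*

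**Proof:** The first claim is immediate. An algorithm with such a guarantee returns a zero-regret policy whenever one exists. One further oracle call determines whether the returned policy has positive regret in some extreme scenario. $\square$

## 6 Approximation of the relative regret

The regret exhibited in Section 5 is a single time unit. We now show that second-level hardness persists when the makespans at stake differ by a polynomial factor.

**Theorem 3.** *There is a constant $c>0$ such that, given a project with $n$ activities and a number $\theta>1$, it is $\Sigma_2^p$-hard to distinguish $\gamma^*\le\theta$ from $\gamma^*\ge n^c\theta$. The number of resources is part of the input, each has availability one, and all durations lie between 1 and $n$.*

In the project that we construct, every policy contains a long chain that spells out a permutation. A large part of that chain can be executed in parallel when the permutation comes with a proof that it does not resemble the encoding of any blocking assignment. The decision maker can avoid this outcome precisely when a blocking assignment exists.

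### 6.1 Tools

We use four published results.

- **(T1) List decoding [14].** Given $D$ points in $\mathbb F_q^2$ and an integer $1\le k<q$, all polynomials of degree at most $k$ that pass through more than $\sqrt{kD}$ of the points can be listed in time polynomial in $q$.
- **(T2) Binary codes [16].** There are a constant $\delta>0$ and polynomial-time constructible binary linear codes, for all message lengths, with relative distance greater than $4\delta$. We fix this $\delta$.
- **(T3) Proofs of proximity [5, 8].** There are a constant $\eta>0$ and a polynomial-time algorithm that turns a Boolean circuit $\Phi(u)$ into a CNF formula $\Psi(u,v)$ with clauses of bounded size, with two properties. If $\Phi(u)=1$, some $v$ satisfies $\Psi(u,v)$. If no accepted input is within relative distance $\delta$ of $u$, every $v$ violates at least a fraction $\eta$ of the clauses.
- **(T4) Expander walks [1].** Fix $\eta'>0$. Given a finite set $U$ and an integer $h\ge2$, one can list, in time polynomial in $|U|$ and $h$, sequences of $O(\log h)$ elements of $U$ with the following property. Every subset of density at least $\eta'$ is avoided by at most a fraction $1/h$ of the sequences.

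### 6.2 Encoding assignments as sequences

Let $\varphi$ and $k$ be as in Section 3.3. Let $h$ be the smallest power of two that is at least $144$, at least $1/\delta$, and at least the size of $\varphi$, so that $h\ge k$. Put $q=h^4$ and $d=16\log_2h$.

The elements of $\mathbb F_q\times\{0,1\}^d$ are called *rows*. There are $L=q2^d=h^{20}$ rows. Those with first coordinate $g$ form *block* $g$. An *ordering* is a list $\pi=(\pi(1),\dots,\pi(L))$ of all rows.

**Lemma 5.** *One can associate with each $x\in\{0,1\}^k$ a linear order $\prec_x$ on each block, and with each ordering $\pi$ a set $\mathcal L(\pi)\subseteq\{0,1\}^k$ computable in time polynomial in $h$, such that the following holds. If $x\notin\mathcal L(\pi)$ and $S$ is a set of rows on which $\pi$ and $\prec_x$ agree within each block, then $|S|\le3L/h$.*

**Proof:** A Hamming ball of radius $d/8$ in $\{0,1\}^d$ has at most $2^{3d/4}$ elements. A greedy search therefore finds $q=2^{d/4}$ words $e_a$, indexed by $a\in\mathbb F_q$, at pairwise distance at least $d/8$. Let $<_a$ order the words $t\in\{0,1\}^d$ lexicographically by $t\oplus e_a$.

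Two words are ordered alike by $<_a$ and $<_{a'}$ exactly when $e_a$ and $e_{a'}$ agree in the first coordinate where the two words differ. If the two orders agree on a set, its members thus have distinct projections onto the coordinates where $e_a$ and $e_{a'}$ agree. For $a\ne a'$, such a set has size at most $2^{d-d/8}=2^d/h^2$.

Let $f_x$ be the polynomial over $\mathbb F_q$ of degree less than $k$ whose coefficients are the bits of $x$. On block $g$, define $\prec_x$ to be $<_{f_x(g)}$.

Given $\pi$, *mark* the point $(g,a)$ if $\pi$ agrees with $<_a$ on a subset of block $g$ of size at least $2^{d+1}/h$. This is a longest-common-subsequence computation. Fewer than $h$ points are marked for each $g$, since $h$ of the corresponding subsets would have a union of size at least
$$h\cdot\frac{2^{d+1}}h-\binom h2\frac{2^d}{h^2}>2^d .$$

Let $\mathcal L(\pi)$ consist of those $x$ for which $f_x$ passes through more than $q/h$ marked points. Since $\sqrt{k\cdot hq}\le h^3=q/h$, this set can be computed by (T1). If $x\notin\mathcal L(\pi)$, then
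$$|S|\le\frac qh\,2^d+q\,\frac{2^{d+1}}h=\frac{3L}h .\qquad\square$$

### 6.3 Local tests

A *certificate* consists of an ordering $\pi$ and, for each $x\in\mathcal L(\pi)$, an extension of $x$ that satisfies $\varphi$. Certificates can be checked in polynomial time. We pad them to a common polynomial length and encode them with (T2).

For each row $j$ and each $i\in\{1,\dots,L\}$, construct a circuit that accepts exactly the encodings $u$ of certificates with $\pi(i)=j$. Apply (T3) to each circuit. The variables $u$ are *shared*, while each pair $(j,i)$ has its own auxiliary variables.

Repeat clauses cyclically until all formulas have the same number of clauses. This reduces $\eta$ by at most a factor of two. Apply (T4) to the clause indices, with $\eta'=\eta/2$. For each pair $(j,i)$ we obtain the same number $R$ of *tests*, each a conjunction of $O(\log h)$ clauses. They have two properties.

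- **(P1)** If $u$ encodes a certificate with $\pi(i)=j$, the auxiliary variables of $(j,i)$ can be set so that all its tests are passed.
- **(P2)** If an assignment passes more than $R/h$ tests of $(j,i)$, its shared part is within relative distance $\delta$ of the encoding of a certificate with $\pi(i)=j$.

A *view* of a test is an assignment to the variables of that test which passes it. Both $R$ and the number of views per test are polynomial in $h$.

### 6.4 The project

A *grid of order* $t$ has $t$ rows, each of which is a series
$$\text{gate }0,\ \text{cell }1,\ \text{gate }1,\ \dots,\ \text{cell }t,\ \text{gate }t .$$
A gate is an activity of duration 1, and a cell is a possibly empty subproject. Within a row, everything in an earlier item precedes everything in a later item. There are no precedence constraints between rows. Gates with the same number conflict pairwise. We write $(j,i)$ for cell $i$ of row $j$.

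**Lemma 6.** *For every policy and every grid, the rows can be listed as $\pi(1),\dots,\pi(t)$ so that all activities of cell $(\pi(i),i)$ precede all activities of cell $(\pi(i'),i')$ whenever $i<i'$.*

**Proof:** Among the rows not yet listed, let $\pi(i)$ be the one whose gate $i$ comes first. Cell $i$ of that row precedes its gate $i$. This gate precedes gate $i$ of row $\pi(i+1)$, which in turn precedes cell $i+1$ and gate $i+1$ of row $\pi(i+1)$. The claim follows by transitivity. $\square$

Our project has an outer grid of order $L$, on the rows of Section 6.2. Each cell $(j,i)$ contains an inner grid of order $R$. From now on, the cells of inner grids are called *slots*, and "cell" and "row" refer to the outer grid unless stated otherwise.

In each inner row, slot $t$ contains a series of *view activities*, one for each view of test $t$ of $(j,i)$. Two view activities conflict in the following cases:

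- **(C1)** they lie in the same cell and belong to the same test;
- **(C2)** their views disagree on a variable, and they lie either in the same cell or in different blocks.

Let $K$ be the number of activities created so far. Each view activity has duration set $\langle1,K\rangle$. Add one isolated activity of duration $K$ that needs no resources. Then $n=K+1$ is polynomial in $h$.

### 6.5 The two cases

**Lemma 7.** *If no assignment is blocking, then every policy has ratio at least $LR/2$ in some extreme scenario.*

**Proof:** Take a policy and apply Lemma 6 to the outer grid to obtain $\pi$. Every $x$ has a satisfying extension, so $\pi$ is part of a certificate. Let $u$ be its encoding. For each cell $(\pi(i),i)$, set the auxiliary variables as in (P1).

Apply Lemma 6 to the inner grid of each of these $L$ cells. From each of the $R$ resulting slots, take the view activity that agrees with the assignment. The $LR$ chosen activities form a chain of the policy. Give them duration $K$, and give all other view activities duration 1. The policy then has makespan at least $LRK$.

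Any two chosen activities lie in different outer rows, or in different inner rows of one cell. They are therefore unrelated in $E$. Their views agree, and no test is used twice, so they do not conflict.

We can thus process all their predecessors one at a time, then the chosen activities and the isolated activity simultaneously, and then the remaining activities one at a time. This takes at most $2K$ time units. $\square$

**Lemma 8.** *If some assignment $x$ is blocking, then $\gamma^*\le6LR/h$.*

**Proof:** Define a policy $X$ as follows. Put the blocks in series, and order each cell linearly in accordance with $E$. Number the items of each row from left to right. Within a block, let item $a$ of row $j$ precede a different item $a'$ of row $j'$ exactly when $j\preceq_xj'$ and $a\le a'$. This is a partial order that extends $E$ and makes all conflicting activities comparable.

Let $I$ be a chain of view activities in $X$ whose members are pairwise non-conflicting and unrelated in $E$. We claim that
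$$|I|\le5LR/h.\tag{3}$$

The set $I$ meets at most one cell in each row. By (C1), it has at most $R$ members in each cell. Call a cell *heavy* if it contains more than $R/h$ members of $I$. The other cells contribute at most $LR/h$ members in total.

Call a shared variable *local* to a block if the views of $I$ assign it a value in that block and in no other. Call a block *exceptional* if more than a fraction $\delta$ of the shared variables are local to it. There are at most $1/\delta$ exceptional blocks. Together they contribute at most $LR/(\delta q)\le LR/h$ members.

It remains to count the heavy cells in the other blocks. If a shared variable is assigned in at least two blocks, all views of $I$ agree on it. Indeed, views in different blocks agree by (C2), and two views in one block both agree with a view in another. Let $u^*$ give these variables their common values, and all other shared variables the value 0.

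Take a heavy cell $(j,i)$ in a non-exceptional block. By (C2), its views in $I$ agree with each other. Extend them to a full assignment, using $u^*$ for the remaining shared variables. By (C1), this assignment passes more than $R/h$ tests of $(j,i)$. Its shared part differs from $u^*$ only in variables local to the block. By (P2), $u^*$ is within relative distance $2\delta$ of the encoding of a certificate with $\pi(i)=j$.

The code has relative distance greater than $4\delta$, so this certificate, and hence $\pi$, is the same for all such cells. Since $x$ has no satisfying extension, $x\notin\mathcal L(\pi)$.

Consider two of these cells, $(j,i)$ and $(j',i')$, in one block, with $j\prec_xj'$. They are comparable in $X$, which forces $i\le i'$. Since $\pi(i)=j$ and $\pi(i')=j'$, row $j$ also comes before row $j'$ in $\pi$. Lemma 5 now shows that there are at most $3L/h$ such cells. They contribute at most $3LR/h$ members, and (3) follows.

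Finally, take any scenario $\mathbf p$ and any chain of $X$ in the outer grid. By (3), an optimal schedule has at most $5LR/h$ view activities of the chain in progress at any time. Their total duration is thus at most $(5LR/h)\,s^*(\mathbf p)$. The gates of the chain have total duration at most $K\le s^*(\mathbf p)$. Hence
$$s(X,\mathbf p)\le\left(\frac{5LR}h+1\right)s^*(\mathbf p)\le\frac{6LR}h\,s^*(\mathbf p).\qquad\square$$

**Proof of Theorem 3:** The construction takes polynomial time, and $n\le h^\kappa$ for an absolute constant $\kappa$. Put $\theta=6LR/h$. The bounds in Lemmas 7 and 8 differ by the factor $h/12\ge\sqrt h\ge n^{1/(2\kappa)}$. Take $c=1/(2\kappa)$. $\square$

**Corollary 2.** *Unless the polynomial hierarchy collapses, no oracle algorithm finds, for every project, a policy whose maximum relative regret is within a factor $n^c$ of the optimum.*

**Proof:** If a blocking assignment exists, the returned policy has ratio at most $1+n^c(\theta-1)<n^c\theta\le LR/2$ in every scenario. Otherwise it has ratio at least $LR/2$ in some extreme scenario. One oracle call distinguishes the two cases. $\square$

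## 7 Summary and conclusions

We have shown that minimax-regret project scheduling with ES-policies has difficulties that an exact solver for the deterministic problem does not remove. Scenario relaxation can need $2^{\Omega(n)}$ scenarios before it detects any regret. Recognizing zero regret is $\Sigma_2^p$-complete even when the deterministic optimum is a critical-path length. With an unrestricted number of resources, polynomially many solver calls cannot guarantee an $n^c$-approximation of the minimax relative regret, unless the polynomial hierarchy collapses.

These are worst-case statements, and they do not contradict the good performance of the heuristic of [2] on randomly generated instances. We have not optimized the exponent 11 in Theorem 1 or the small constant $c$ in Theorem 3. We also leave open whether Theorem 3 holds for a fixed number of resources with arbitrary availabilities.
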